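\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\len}{{\tt len}}
\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\code}[1]{\widehat{#1}}
\newcommand{\HWM}{HW(\mathcal{M})}
\newcommand{\EXP}[2]{\exp_{#1}(#2)}
\newcommand{\PTIME}{\mathsf{P}}
\newcommand{\kEXPTIME}[1]{\mathsf{#1ExpTime}}
\newcommand{\QED}{\hfill$\square$}

\begin{document}

\title{The Expressiveness of Recursive List Terms:\\ A Short Proof of Non-Elementary Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider $\Delta_0$-formulas over hereditarily finite list superstructures, with quantifiers bounded by variable-free terms. Goncharov, Ospichev, Ponomaryov, and Sviridenko proved that adding bounded recursive terms makes model checking $\kEXPTIME{k}$-hard for all $k\geqslant 1$. We give a short direct proof. The basic list functions can look up an entry in a finite table, so one step of a Turing machine is an ordinary list term, and recursion only has to repeat it. The lower bound is thus obtained already for single equations with flat terms. We also obtain a formula with recursive terms and one free variable that has no equivalent $\Delta_0$-formula of any size.
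\end{abstract}

\section{Introduction}

In Semantic Programming, programs are formulas about lists, and one runs a program by evaluating it in a list superstructure $\HWM$. The cost of evaluation depends on the terms that are admitted. For $\Delta_0$-formulas over a polynomial-time structure, the problem is $\mathsf{PSpace}$-complete, also in the presence of conditional terms \cite{OP}. Terms defined by recursion over a list were studied in \cite{GS}. The main theorem of Goncharov, Ospichev, Ponomaryov, and Sviridenko \cite[Theorem 2]{GOPS} says that with these terms the problem is $\kEXPTIME{k}$-hard for every $k$, hence non-elementary, and that the terms cannot be eliminated at a polynomial cost in formula size.

The proof in \cite{GOPS} is the only one we know of. It uses nested recursion to define the Cartesian concatenation of lists and its powers with tower-sized exponents. With these operations it translates regular-like expressions with exponentiation into terms. It then invokes Stockmeyer's lower bound for the inequality of such expressions, whose proof, an encoding of Turing machine computations, has to be adapted from single exponentials to towers.

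In this paper we dispense with the intermediate problem and with the operations on languages. The proof rests on one observation: appending a list of length $i\leqslant m$ to $\tuple{t_0,\ldots,t_m}$ and then deleting the last $m$ elements leaves $t_i$ at the end. Thus the transition table of a machine can be written down as a term with no recursion and no conditionals. From complexity theory we use only the one-tape normal form and the time hierarchy theorem. The result is somewhat stronger than the original one: the hard formulas need no quantifiers, connectives, urelements, or loops inside loop bodies.

The other ingredients are known. Iterating a step function under a large clock is the classical method of subrecursion theory, see, e.g., Meyer and Ritchie \cite{MR}, and storing a tape as two lists is folklore. In Semantic Programming, the work closest in method is that of Goncharov and Nechesov \cite{GN}, who represent polynomial-time Turing machines in a language extended with conditional terms and polynomially bounded iteration. Our clock is the doubling term from \cite[Lemma 1]{GOPS}, whose one-line verification we repeat, and we write numbers as lists in the same way as \cite{MP}.

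\section{Preliminaries}

Let $\EXP{0}{n}=n$ and $\EXP{k+1}{n}=2^{\EXP{k}{n}}$. For $k\geqslant 1$, the class $\kEXPTIME{k}$ consists of the sets of words decidable in deterministic time $\EXP{k}{p(n)}$, for some polynomial $p$. A set is \emph{elementary} if it lies in one of these classes. Hardness refers to polynomial-time many-one reductions. We use two textbook facts \cite{AB}:
\begin{itemize}
\item a multi-tape Turing machine can be simulated on one tape with quadratic slowdown;
\item $\PTIME\subsetneq\kEXPTIME{1}\subsetneq\kEXPTIME{2}\subsetneq\cdots$ (time hierarchy).
\end{itemize}
For every polynomial $p$ there is $j$ such that $p(n)\leqslant\EXP{j}{n}$ for all $n\geqslant 0$. Hence every elementary set is decided by a one-tape machine within $\EXP{k}{n}$ steps, for some $k$.

\medskip

Our logical setting is that of \cite{GOPS}. The \emph{list superstructure} $\HWM$ consists of the elements of a structure $\mathcal{M}$, called urelements, and all finite nested lists over them. The empty list is $nil$, and $\len(s)$ is the number of elements of a list $s$. \emph{$\Delta_0$-terms} are built from variables and constants by the four list functions:
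\[
\begin{aligned}
& cons(\tuple{a_1,\ldots,a_n},b)=\tuple{a_1,\ldots,a_n,b},\\
& conc(\tuple{a_1,\ldots,a_n},\tuple{b_1,\ldots,b_r})=\tuple{a_1,\ldots,a_n,b_1,\ldots,b_r},\\
& head(cons(s,b))=b,\quad tail(cons(s,b))=s,\quad head(nil)=tail(nil)=nil.
\end{aligned}
\]
Note that $head$ and $tail$ act at the \emph{right} end of a list. For terms $t_i$, the expression $\tuple{t_0,\ldots,t_m}$ abbreviates $cons(\ldots cons(nil,t_0)\ldots,t_m)$. The \emph{numeral} $\num{i}$ is the list of $i$ copies of $nil$. In particular, $\num{0}=nil$. The lists in our constructions are built from $nil$ alone, so the constructions do not depend on $\mathcal{M}$.

\emph{$\Delta_0$-formulas} are built from $\Delta_0$-terms using $=$, $\in$ (element), $\sqsubseteq$ (initial segment), the predicates of the signature, Boolean connectives, and quantifiers over $x\in t$ or $x\sqsubseteq t$, where $t$ is variable-free. Two formulas are \emph{equivalent in} $\HWM$ if they agree there under all assignments. They are \emph{equivalent} if this holds in every $\HWM$.

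Call $\HWM$ \emph{tractable} if the set of variable-free $\Delta_0$-formulas true in it belongs to $\PTIME$. This is the case, for example, when all predicates of the signature are empty. Tractability is part of the standing assumptions of \cite{GOPS}. We need it only where it is mentioned explicitly.

\section{Recursive Terms}

The language $\Delta_0$+Rec has one more rule for forming terms. From terms $f$, $h(y,z)$, and $t$, all of which may contain parameters, one forms the \emph{recursive term} $Rec[f,h,t]$. Its value is $g(t)$, where
\[
g(nil)=f,\qquad g(cons(\alpha,b))=h(g(\alpha),b).
\]
The placeholders $y,z$ of $h$ are bound and do not count as variables of the new term. A term or formula is \emph{flat} if $f$ and $h$ are $\Delta_0$-terms in each of its subterms $Rec[f,h,t]$.

We only need the case in which $z$ does not occur in $h$. Then recursion is plain iteration:
\begin{equation}\label{Eq:Iterate}
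Rec[f,\,h(y),\,t]=\underbrace{h(\ldots h(}_{\len(t)\text{ times}}f)\ldots).
\end{equation}
For example, put
\[
clock_0(x)=x,\qquad clock_{k+1}(x)=Rec[\,\num{1},\ conc(y,y),\ clock_k(x)\,].
\]
Each application of $conc(y,y)$ doubles the length, so by induction on $k$,
\begin{equation}\label{Eq:Clock}
\len(clock_k(x))=\EXP{k}{\len(x)}.
\end{equation}

\section{Expressiveness of Formulas with Recursive Terms}

We start with table lookup. Let $at_i(y)=head(tail^i(y))$, where $tail^i$ stands for $i$ applications of $tail$. This $\Delta_0$-term returns the element of $y$ that is followed by exactly $i$ elements.

\begin{lemma}[Case Distinction]\label{Lem:Case}
For $\Delta_0$-terms $u,t_0,\ldots,t_m$, define the $\Delta_0$-term
\[
case(u;\,t_0,\ldots,t_m)=at_m\bigl(conc(\tuple{t_0,\ldots,t_m},\,u)\bigr).
\]
If $u$ has the value $\num{i}$, where $0\leqslant i\leqslant m$, then this term has the same value as $t_i$.
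\end{lemma}
\begin{proof}
In the concatenation, the entry $t_i$ is followed by $(m-i)+i=m$ elements. \QED
\end{proof}

Now let $T$ be a deterministic Turing machine with one two-way infinite tape. We name its states and its symbols by numbers from $\{0,\ldots,m\}$. The symbol $0$ is the blank, which does not occur in inputs. The machine starts in state $1$ on the blank just left of the input. It halts when its transition function $\delta$ is undefined, and it accepts iff it halts in state $0$. We regard a halting configuration as its own successor.

We say that the list $\tuple{\num{c_r},\ldots,\num{c_1}}$, where $r\geqslant 0$, \emph{encodes} the infinite sequence of symbols $c_1\ldots c_r000\ldots$\,. If $s$ encodes $c_1c_2c_3\ldots$, then
\begin{equation}\label{Eq:Stack}
\begin{gathered}
head(s)=\num{c_1},\qquad tail(s)\text{ encodes }c_2c_3\ldots,\\
cons(s,\num{b})\text{ encodes }b\,c_1c_2\ldots
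\end{gathered}
\end{equation}
This includes the case $s=nil$, because $head(nil)=tail(nil)=nil=\num{0}$. So the ends of the used part of the tape need no special treatment.

A list $\tuple{L,R,\num{q},\num{a}}$ \emph{encodes a configuration} of $T$ if $q$ is the state, $a$ is the scanned symbol, and $L$ and $R$ encode the two half-tapes to the left and to the right of the scanned cell, each read away from that cell.

\begin{lemma}[Simulation of a Step]\label{Lem:Step}
There is a $\Delta_0$-term $step(y)$ that maps every code of a configuration of $T$ to a code of its successor.
\end{lemma}
\begin{proof}
Write $L$ for $at_3(y)$ and $R$ for $at_2(y)$. For $0\leqslant q,a\leqslant m$, define the term
\[
s_{q,a}=
\begin{cases}
\tuple{\,cons(L,\num{b}),\ tail(R),\ \num{p},\ head(R)\,} & \text{if }\delta(q,a)=(p,b,\mathrm{right}),\\
\tuple{\,tail(L),\ cons(R,\num{b}),\ \num{p},\ head(L)\,} & \text{if }\delta(q,a)=(p,b,\mathrm{left}),\\
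y & \text{if }\delta(q,a)\text{ is undefined}.
\end{cases}
\]
Here $p$ is the new state and $b$ is the symbol written. By (\ref{Eq:Stack}), if $y$ encodes a configuration with state $q$ and scanned symbol $a$, then $s_{q,a}$ encodes its successor. For such $y$ we have $at_0(y)=\num{a}$ and $at_1(y)=\num{q}$. Hence, by Lemma \ref{Lem:Case}, the entry $s_{q,a}$ is selected by the term $step(y)$ given by
\[
\begin{aligned}
row_q &= case(at_0(y);\ s_{q,0},\ldots,s_{q,m})\qquad (0\leqslant q\leqslant m),\\
step(y) &= case(at_1(y);\ row_0,\ldots,row_m).
\end{aligned}
\]
\QED
\end{proof}

For an input word $w=a_1\ldots a_n$, let $\code{w}$ be the constant list $\tuple{\num{a_n},\ldots,\num{a_1}}$.

\begin{lemma}[Definability of Elementary Sets]\label{Lem:Run}
For every elementary set $A$ of words over an alphabet $\{1,\ldots,d\}$, there is a flat term $run_A(x)$ such that for every $\HWM$ and every word $w$,
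\[
w\in A\quad\text{iff}\quad \HWM\models run_A(\code{w})=nil.
\]
\end{lemma}
\begin{proof}
Choose $k$ and a machine $T$ as above that decides $A$ within $\EXP{k}{n}$ steps. Put
\[
run_A(x)=at_1\bigl(Rec[\ \tuple{nil,x,\num{1},\num{0}},\ step(y),\ clock_k(x)\ ]\bigr).
\]
This term is flat. The list $\tuple{nil,\code{w},\num{1},\num{0}}$ encodes the initial configuration on $w$. By (\ref{Eq:Iterate}), (\ref{Eq:Clock}), and Lemma \ref{Lem:Step}, for $x=\code{w}$ the recursion returns a code of the configuration after $\EXP{k}{|w|}$ steps, which is the halting one. So $run_A(\code{w})$ is the numeral of the halting state, and it equals $\num{0}=nil$ iff $T$ accepts $w$. \QED
\end{proof}

We can now derive \cite[Theorem 2]{GOPS}. (There, hardness for $\kEXPTIME{k}$ is expressed by saying that the set of true formulas contains this class.)

\begin{theorem}[Complexity of Model Checking for $\Delta_0$+Rec]\label{Thm:Main}\
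\begin{enumerate}
\item For every $\HWM$, the set of $\Delta_0$+Rec sentences true in $\HWM$ is $\kEXPTIME{k}$-hard for all $k\geqslant 1$, and it is not elementary. The same holds for its subset consisting of the true variable-free flat equations $t=nil$.
\item There is a flat $\Delta_0$+Rec formula $\varphi(x)$ such that in no tractable $\HWM$ is it equivalent to a $\Delta_0$-formula $\psi(x)$. In particular, $\varphi$ has no equivalent $\Delta_0$-formula, of polynomial or any other size.
\end{enumerate}
\end{theorem}
\begin{proof}
1. For a fixed elementary set $A$, the equation $run_A(\code{w})=nil$ is obtained by substituting $\code{w}$ into a fixed formula, which takes polynomial time. By Lemma \ref{Lem:Run}, every elementary set therefore reduces to each of the two sets in question. If either of them were in $\kEXPTIME{k}$, we would get $\kEXPTIME{(k+1)}\subseteq\kEXPTIME{k}$, contrary to the time hierarchy.

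2. Take $A\in\kEXPTIME{1}\setminus\PTIME$ and let $\varphi(x)$ be $run_A(x)=nil$. Suppose that $\varphi(x)$ is equivalent to a $\Delta_0$-formula $\psi(x)$ in a tractable $\HWM$. Each quantifier of $\psi$ ranges over the elements or initial segments of a fixed constant list, so it can be replaced by a finite conjunction or disjunction. Thus we may assume that $\psi$ is quantifier-free. Then $\psi(\code{w})$ is a variable-free $\Delta_0$-formula, computable from $w$ in polynomial time, and it is true iff $w\in A$. Hence $A\in\PTIME$, a contradiction. \QED
\end{proof}

Since $\kEXPTIME{Nk}\subseteq\kEXPTIME{(k+1)}$, part 1 also gives the hardness for non-deterministic classes that is obtained in the course of the proof in \cite{GOPS}.

\begin{remark}
The formula in part 2 has a free variable. A superpolynomial gap also holds for sentences if the signature has a predicate $Q$ on lists, as is allowed in \cite{GOPS}. For fixed $k\geqslant 1$, the sentence $Q(clock_k(\num{n}))$ has size $O(n)$. Let $\psi$ be an equivalent $\Delta_0$-sentence of size $s$, and view lists as trees. The value of a list function has at most as many nodes as its arguments together. So the quantified variables of $\psi$ take values with at most $s$ nodes, and its terms take values with at most $s^2$ nodes. But $\psi$ must distinguish $Q=\varnothing$ from $Q=\{\num{\EXP{k}{n}}\}$. Therefore $s^2>\EXP{k}{n}$.
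\end{remark}

\section{Conclusions}

The non-elementary complexity of $\Delta_0$+Rec has two simple sources. Concatenation, together with $head$ and $tail$, provides finite case distinction and hence the step function of any Turing machine. Recursion provides repetition, and repeated doubling provides the clock. Consequently, the complexity stays non-elementary if one forbids quantifiers and admits only flat terms. The hard equations for higher classes $\kEXPTIME{k}$ use deeper nesting of $Rec$ only in its third argument, the list over which the recursion runs.

\end{document}
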